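# On the Facets of the Infinite Relaxation of Mixed Integer Programs with Three or More Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornuéjols and Margot determined the facets of the infinite relaxation of a rational mixed integer program with two free integer variables, nonnegative continuous variables and two equations. We extend their theorem to $n$ integer variables and $n$ equations. For minimal inequalities with finite coefficients, we give a necessary and sufficient ratio condition. We also show that each such inequality is a convex combination of at most $n$ facets, which is best possible. For $n=3$ we obtain an explicit list: a maximal lattice-free polytope with the fractional point in its interior defines a facet unless it belongs to one of four families. For minimal inequalities with some infinite coefficients, we characterize the facets by a finite-dimensional linear system.

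## 1 Introduction

The subject of this paper is the mixed integer program with $n\ge 2$ integer variables and $n$ constraints

$$x=f+\sum_{j=1}^k r^js_j,\qquad x\in\mathbb Z^n,\qquad s\in\mathbb R^k_+, \tag{1}$$

with $f\in\mathbb Q^n\setminus\mathbb Z^n$ and $r^j\in\mathbb Q^n\setminus\{0\}$. The convex hull of its solutions $s$ is denoted by $R_f(r^1,\dots,r^k)$. Introducing one variable for each rational direction, in the manner of Gomory and Johnson [12], gives the infinite program

$$x=f+\sum_{r\in\mathbb Q^n} rs_r,\qquad x\in\mathbb Z^n,\qquad s\ge0\text{ with finite support}. \tag{2}$$

The convex hull of its solutions is denoted by $R_f$.

For $n=2$, Andersen, Louveaux, Weismantel and Wolsey [1] showed that the nontrivial facets of (1) are intersection cuts [2] from splits, triangles and quadrilaterals. Cornuéjols and Margot [10] decided which of these sets give facets. For $R_f$ the answer is: all splits, all triangles, the quadrilaterals that satisfy a ratio condition, and certain degenerate inequalities.

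Less is known for $n\ge3$. Dey and Wolsey [11] reduced the question for a nondegenerate inequality to the same question for a finite program on its corner rays. Zambelli [18] showed that degenerate inequalities are not needed for (1). Basu, Hildebrand and Köppe [5] introduced tilting spaces in every dimension and applied them to two rows, leaving results like those of [10] for more rows as a goal. Basu, Hildebrand and Molinaro [6] proved that the facets are dense among the finite minimal functions for $n=2$ but not for $n\ge3$. See [4] for a survey. Our aim is to describe the facets of $R_f$ for every $n$.

### 1.1 Minimal valid inequalities

A function $\psi:\mathbb Q^n\to[0,+\infty]$ is *valid* if $\sum\psi(r)s_r\ge1$ for all solutions of (2), where $+\infty\cdot0=0$. Negative coefficients could occur only if the left-hand side were infinite at every solution, so we exclude them. A valid function is *minimal* if no other valid function lies below it. Every valid function lies above a minimal one: enumerate $\mathbb Q^n$ and lower the values in turn, each as far as validity allows.

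A convex set is *lattice-free* if its interior contains no integral point. To avoid confusion with the facets of $R_f$, we call the facets of a polyhedron in $\mathbb R^n$ its *sides*. The interior of a side means its relative interior. The *gauge* of a closed convex set $B\ni f$ is $\gamma_B(r)=\inf\{t>0: f+r/t\in B\}$.

**Theorem 1.1** (Lovász [13]; see [3, 7, 15]). *A full-dimensional convex set is maximal lattice-free if and only if it is a lattice-free polyhedron with an integral point in the interior of each side. Such a set has at most $2^n$ sides and is the sum of a polytope and a rational linear subspace.*

**Theorem 1.2** (Borozan and Cornuéjols [9]). *Let $n\ge1$. A minimal function $\psi$ is sublinear, and $B_\psi=\operatorname{cl}\{x\in\mathbb Q^n:\psi(x-f)\le1\}$ is a full-dimensional maximal lattice-free set containing $f$. The finite minimal functions are exactly the gauges of the maximal lattice-free sets with $f$ in their interior.*

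A minimal function is *nondegenerate* if it is finite, and *degenerate* otherwise.

### 1.2 Facets

As in [10], a valid function *defines a facet* of $R_f$ if it is not the average of two distinct valid functions. Such a function is minimal.

We first state the ratio condition in dimension $n$. Let $B$ be a maximal lattice-free polytope. Choose an integral point $y^F$ in the interior of each side $F$. Two sides are *adjacent* if they meet in dimension $n-2$. For adjacent $F,F'$, consider the projection of $\operatorname{aff}F$ onto $\operatorname{aff}F'$ parallel to $y^{F'}-y^F$.

Fix a side $F_0$. For each $F$, choose a path of adjacent sides from $F$ to $F_0$, and let $\Pi_F:\operatorname{aff}F\to\operatorname{aff}F_0$ be the composition of the projections along it, with $\Pi_{F_0}$ the identity. Form the vectors

$$\Pi_F(x)-\Pi_{F'}(x)\quad(x\text{ a common vertex of }F\text{ and }F'),\qquad \Pi_F(y)-y^{F_0}\quad(y\in F\cap\mathbb Z^n). \tag{3}$$

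They are parallel to $F_0$. The *deficiency* $\delta(B)$ is $n-1$ minus their rank. We will see that it does not depend on the choices made. The *ratio condition* holds if $\delta(B)=0$.

In the plane, one turn around a polygon multiplies lengths by the product of the ratios in which the points $y^F$ divide the edges. This is how the ratios of [10] enter (3).

A segment has deficiency $0$. If $B$ is unbounded with lineality space $L$, we put $\delta(B)=\delta(B/L)$, using the image of $\mathbb Z^n$ in $\mathbb R^n/L$ as the lattice.

**Theorem 1.3.** *Let $n\ge2$, let $\psi$ be a nondegenerate minimal function, and let $B=B_\psi$.*

*i) $\psi$ defines a facet of $R_f$ if and only if $B$ satisfies the ratio condition.*

*ii) $\psi$ is a convex combination of at most $\delta(B)+1\le n$ facets. For every $f$, some nondegenerate minimal function needs $n$ facets.*

*iii) $\delta(B)=n-1$ if and only if $B$ is combinatorially a cross-polytope, with diagonals $p_1q_1,\dots,p_nq_n$, and there are $t_1,\dots,t_n>0$ with sum $1$ such that the integral points of $B$ are the $2^n$ points $\sum_i t_ix^i$ with $x^i\in\{p_i,q_i\}$.*

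For $n=2$, part iii) describes exactly the quadrilaterals excluded in [10].

For $n=3$ we can list all the exceptions. If every side containing a vertex $p$ of $B$ is a simplex, let $\lambda_p$ be the barycentric coordinate of $p$. This is the function on $\partial B$ that is affine on each side, equals $1$ at $p$, and equals $0$ at the other vertices.

**Theorem 1.4.** *Let $n=3$ and let $B$ be a maximal lattice-free set with $f$ in its interior. If $B$ is unbounded, $\gamma_B$ defines a facet of $R_f$ if and only if $B$ is a split, a cylinder over a triangle, or a cylinder over a quadrilateral that satisfies the ratio condition. If $B$ is bounded, $\gamma_B$ defines a facet if and only if none of the following holds.*

*i) $B$ is a tetrahedron whose integral points are coplanar.*

*ii) Some plane $E$ meets the interior of $B$ but not the interior of any side, the integral points of $B$ in the two closed half-spaces bounded by $E$ lie in planes $E^+$ and $E^-$ respectively, and $E,E^+,E^-$ are parallel or contain a common line.*

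*iii) $B$ has seven or eight sides, some vertex $p$ lies on exactly four sides, all triangles, and $\lambda_p$ agrees with an affine function on $B\cap\mathbb Z^3$.*

*iv) $B$ is combinatorially an octahedron, and $\lambda_c+\lambda_{c'}$ is constant on $B\cap\mathbb Z^3$ for some diagonal $cc'$.*

*Each of the four cases occurs.*

In particular, every such polytope with five sides defines a facet. So does every one with six sides that is not a triangular bipyramid.

To include degenerate functions we need more than $B_\psi$. Let $C\subseteq\mathbb R^n$ be the convex cone generated by $\{r:\psi(r)<\infty\}$. Each nonempty face $G$ of $C$, including $C$, gives a *layer*

$$B_G=\operatorname{cl}\{f+r: r\in G\cap\mathbb Q^n,\ \psi(r)\le1\}.$$

Lemma 4.1 shows that there are finitely many layers and that they are polyhedra. The *roof* of a layer is the union of its sides that do not contain $f$.

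Let $H(\psi)$ be the vector space of families $(h_G)$ such that:

- (a) $h_G$ is a bounded function on the roof of $B_G$, affine on each side in the roof;
- (b) $h_G(y)=0$ at each integral point $y$ of that roof with $\psi(y-f)=1$;
- (c) if $G'\subseteq G$, then $h_G=h_{G'}$ wherever both are defined.

**Theorem 1.5.** *A minimal function $\psi$, degenerate or not, defines a facet of $R_f$ if and only if $H(\psi)=\{0\}$. The space $H(\psi)$ has finite dimension, and $\psi$ is a convex combination of at most $\dim H(\psi)+1$ facets.*

For the finite program we treat only the case where all corner rays are present.

**Theorem 1.6.** *Let $B$ be a maximal lattice-free polytope with $f$ in its interior, and suppose that every vertex of $B$ lies on a half-line $f+\mathbb R_+r^j$. Then $\sum_j\gamma_B(r^j)s_j\ge1$ defines a face of $R_f(r^1,\dots,r^k)$ of dimension $k-1-\delta(B)\ge k-n$.*

Studying a nondegenerate inequality through linear equations at its corners and integral points is the method of [10, 11, 5]. The role of simplices whose integral points lie in a hyperplane, as in Theorem 1.4 i), is also known; see [6]. Our contributions are the reduction to $n-1$ unknowns with its equality case, the list for $n=3$, and the treatment of degenerate facets in every dimension.

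Section 2 collects auxiliary results. Section 3 proves Theorem 1.6 and computes deficiencies. Section 4 proves Theorem 1.5 and deduces Theorems 1.3 and 1.4.

## 2 Preliminaries

In the first three lemmas, $B$ is a maximal lattice-free polytope with $m$ sides, and $Y$ is the set of chosen points $y^F$. The first lemma uses the parity argument of Bell [7] and Scarf [15].

**Lemma 2.1.** *i) The points of $Y$ are distinct modulo $2$. They are the vertices of $\operatorname{conv}Y$ and its only integral points. A plane contains at most four of them, and four coplanar ones form a parallelogram.*

*ii) Suppose $m=2^n$. Then $Y$ affinely spans $\mathbb R^n$ and $B\cap\mathbb Z^n=Y$. Moreover, every convex set $Q\supseteq Y$ with no point of $Y$ in its interior is lattice-free.*

*Proof.* i) Each point of $Y$ lies on exactly one side. So a convex combination of $Y$ with two or more positive coefficients is interior to $B$, and hence not integral. This proves the first two sentences.

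The integral points of an affine subspace of dimension $d$ fall into at most $2^d$ classes modulo $2$, which gives the bound of four. Given four coplanar points of $Y$, choose lattice coordinates in their plane so that three consecutive ones are $(1,0),(0,0),(0,1)$. The fourth has positive coordinates. Then the quadrilateral contains $(1,1)$, which must be the fourth point.

ii) Counting classes shows that $Y$ spans. An integral point $z\notin Y$ is congruent modulo $2$ to some $y\in Y$, and $z'=(z+y)/2$ is an integral point strictly closer to $\operatorname{conv}Y$. If $z$ is interior to $Q$, so is $z'$. Taking a closest $z$ shows that $Q$ is lattice-free.

If $z$ is a closest integral point of $B\setminus Y$, then $z'\in Y\setminus\{y\}$. The side containing $z'$ then contains $y$, a contradiction. □

The next lemma is the polar form of the familiar fact that triangles are Minkowski indecomposable (Shephard [17]).

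**Lemma 2.2.** *Let $h:\partial B\to\mathbb R$ be affine on each side, and let $F,F'$ be adjacent. A unique affine function $\alpha$ on $\mathbb R^n$ agrees with $h$ on $F\cup F'$. It also agrees with $h$ on every side adjacent to both.*

*Proof.* The affine extensions of $h|_F$ differ by multiples of an equation of $F$, and exactly one of them agrees with $h$ at $y^{F'}$. That one agrees with $h$ on $F'$. A side adjacent to both is affinely spanned by its intersections with $F$ and $F'$. □

For an affine function $\alpha$ on $\mathbb R^3$, let $\alpha_1,\alpha_2$ be its coefficients of $x_1,x_2$, and put $\alpha[x]=\alpha_1x_1+\alpha_2x_2$.

**Lemma 2.3.** *Let $n=3$ and $m=8$, and let $T\subset Y$ be the vertex set of a triangular face of $\operatorname{conv}Y$. After an affine unimodular transformation, $Y$ consists of the points*

$$z_{ij}=(i,j,1)\ \ (i,j\in\{0,1\}),\qquad o=0,\quad u=(u_1,u_2,0),\quad v=(v_1,v_2,0),\quad w=u+v,$$

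*where $T=\{z_{00},z_{10},o\}$, $u_1,u_2,v_2\ge1$, $v_1\ge0$ and $u_1v_2-u_2v_1=1$. Moreover:*

*i) In the graph of $\operatorname{conv}Y$, the only possible neighbors of $z_{00},z_{11},u,v$ at the other height are $o,w,z_{10},z_{01}$, respectively.*

*ii) No affine function with $\alpha_1\alpha_2>0$ satisfies $\alpha(u)=\alpha(v)$.*

*iii) $Y\setminus T$ cannot be partitioned into the vertex sets of a triangular face and an edge.*

*Proof.* Howe's theorem [16] states that a three-dimensional lattice polytope whose only integral points are its vertices has all of them in two adjacent lattice planes. By Lemma 2.1, each of these planes contains a parallelogram of lattice area $1$. The set $T$ consists of an edge of one parallelogram and a vertex of the other.

This gives the stated coordinates with $u_2,v_2\ge1$ and $u_1v_2-u_2v_1=1$. If $u_1\ge1$, then $v_1\ge0$. Otherwise $v_1<0$, and we apply $x_1\mapsto x_3-x_1$ and exchange $u$ and $v$. Every affine function satisfies

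$$\alpha_1=v_2\,\alpha[u]-u_2\,\alpha[v],\qquad \alpha_2=u_1\,\alpha[v]-v_1\,\alpha[u]. \tag{4}$$

i) If an edge joins the two heights, its ends are the unique maximizers of a single $\alpha$ over the two parallelograms. A maximum at $z_{11}$ gives $\alpha_1,\alpha_2>0$, hence a maximum at $w$. A maximum at $u$ gives $\alpha[u]>0>\alpha[v]$, hence $\alpha_1>0>\alpha_2$ by (4), and a maximum at $z_{10}$. Changing signs gives the other two statements.

ii) Otherwise $u_1-v_1$ and $u_2-v_2$ are nonzero with opposite signs. If $u_1>v_1$, the determinant is at least $(v_1+1)(u_2+1)-u_2v_1\ge2$. If $u_1<v_1$, it is negative.

iii) The only neighbor of $u$ outside $T$ is $w$, so the edge would be $uw$. But $v$ and $z_{11}$ are not adjacent. □

Now let $\psi$ be minimal and put $D=\{r\in\mathbb Q^n:\psi(r)<\infty\}$. For $h:D\to\mathbb R$, give $\psi+h$ the value $+\infty$ outside $D$. Let $P(\psi)$ be the set of all $h$ such that $\psi\pm\epsilon h$ are valid for some $\epsilon>0$. It is a vector space because the valid functions form a convex set.

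**Lemma 2.4.** *i) $\psi$ defines a facet if and only if $P(\psi)=\{0\}$.*

*ii) If $\psi+h$ and $\psi-h$ are valid, both are sublinear.*

*iii) If $\dim P(\psi)=d<\infty$, then $\psi$ is a convex combination of at most $d+1$ facets.*

*Proof.* i) Suppose $P(\psi)=\{0\}$ and $\psi$ is the average of two valid functions. Both equal $\psi$ on $D$, so they lie below $\psi$, and minimality makes them equal to $\psi$. The converse is clear.

ii) Take minimal functions below $\psi+h$ and $\psi-h$. Their average is valid and lies below $\psi$, so it equals $\psi$. They therefore agree with $\psi\pm h$ on the convex cone $D$, and Theorem 1.2 applies.

iii) The set $\Phi=\{h\in P(\psi):\psi+h\text{ is valid}\}$ is closed and convex. A recession direction $h$ is nonnegative, and $\psi-\epsilon h$ is valid, so $h=0$. Thus $\Phi$ is compact. Write $0=\sum\mu_jh_j$ as a convex combination, with positive weights, of at most $d+1$ extreme points of $\Phi$.

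Enumerate $\mathbb Q^n\setminus D$. Obtain $\psi_j$ from $\psi+h_j$ by lowering its values at these points in turn, each as far as validity allows. Since solutions have finite support, $\psi_j$ is valid. Minimality gives $\psi=\sum\mu_j\psi_j$.

Suppose $\psi_j$ is the average of two valid functions, equal to $\psi_j\pm g$ on $D$. Then $\psi\pm\mu_jg$ are valid, so $g\in P(\psi)$ and $h_j\pm g\in\Phi$. Hence $g=0$. By induction along the enumeration, both functions are at least $\psi_j$ at each further point, and so both equal $\psi_j$ there. Thus $\psi_j$ defines a facet. □

## 3 Facets of $R_f(r^1,\dots,r^k)$

Throughout this section $B$ is a maximal lattice-free polytope with $m$ sides. Let $H(B)$ be the space of functions on $\partial B$ that are affine on each side and vanish on $B\cap\mathbb Z^n$.

### 3.1 The ratio condition

**Theorem 3.1.** *We have $\dim H(B)=\delta(B)$. A function in $H(B)$ that vanishes on one side is zero.*

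*Proof.* The projection from $\operatorname{aff}F$ to the hyperplane of an adjacent side $F'$ fixes $F\cap F'$ pointwise and sends $y^F$ to $y^{F'}$. The set $(F\cap F')\cup\{y^F\}$ affinely spans $\operatorname{aff}F$. So, for $h\in H(B)$, the projection carries the affine function $h|_F$ to $h|_{F'}$. It follows that

$$h(x)=g\big(\Pi_F(x)-y^{F_0}\big)\qquad(x\in F), \tag{5}$$

where $g$ is the linear part of $h|_{F_0}$.

Conversely, let $g$ be a linear form on the $(n-1)$-dimensional space parallel to $F_0$. The formulas (5) agree on intersections of sides exactly when $g$ vanishes on the first family in (3). They vanish at all integral points exactly when $g$ vanishes on the second family. This proves the first claim. The second follows from (5), because $F_0$ is arbitrary. □

### 3.2 Corner rays

*Proof of Theorem 1.6.* We use the scaling of [10]. Put $p^j=f+r^j/\gamma_B(r^j)\in\partial B$ and $\mu_j=\gamma_B(r^j)s_j$. The solutions of (1) on the face correspond to the convex combinations $\sum\mu_jp^j$ that are integral. These vectors $\mu$ lie in a hyperplane that misses the origin. So the face has dimension $k-1-\dim N$, where $N\subseteq\mathbb R^k$ is the space orthogonal to all of them.

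Each such combination is supported on one side. Hence $h\mapsto(h(p^j))_j$ maps $H(B)$ into $N$. The map is injective because the $p^j$ include the vertices of $B$.

Conversely, let $(h_j)\in N$. The point $y^F$ is a convex combination of all the $p^j\in F$ with positive weights. We may add to these weights a small multiple of any affine dependence among those points. So $(h_j)$ is orthogonal to every such dependence, and $p^j\mapsto h_j$ extends to an affine function on $F$. These functions agree at common vertices and vanish at integral points, so they form an element of $H(B)$. Thus $\dim N=\delta(B)$. □

### 3.3 Cross-polytopes

**Theorem 3.2.** *For $n\ge2$, we have $\delta(B)=n-1$ if and only if $B$ is as described in Theorem 1.3 iii).*

*Proof.* Suppose $B$ is as described. Whenever $\sum t_ic_i=0$, the function $\sum c_i(\lambda_{p_i}+\lambda_{q_i})$ lies in $H(B)$. So $\delta(B)=n-1$.

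Conversely, let $\delta(B)=n-1$, and suppose three sides are pairwise adjacent. By Lemma 2.2 and Theorem 3.1, $H(B)$ then embeds in the space of affine functions that vanish at three noncollinear points of $Y$. That space has dimension $n-2$, a contradiction. Hence the polytope dual to $B$ has no triangular $2$-face.

Blind and Blind [8] proved that an $n$-polytope without triangular $2$-faces has at least $2^n$ vertices, with equality only for combinatorial cubes. Since $m\le2^n$, it follows that $B$ is combinatorially a cross-polytope.

The functions affine on each side now form a space of dimension $2n$. The affine functions form a subspace of dimension $n+1$, which meets $H(B)$ only in $0$ because $Y$ spans. So these two subspaces are complementary. Consequently, each $\lambda_p$ agrees on $Y$ with an affine function $\hat\lambda_p$.

A side is a choice of one end from each diagonal. Fix the choices outside two diagonals $i$ and $j$. The $n-2$ functions $\hat\lambda_p$ of the rejected ends vanish at the four corresponding points of $Y$. Their linear parts are independent, since reversing one fixed choice makes exactly one of them positive. So the four points are coplanar, and by Lemma 2.1 they form a parallelogram. The nonnegative functions $\lambda_{p_i},\lambda_{q_i},\lambda_{p_j},\lambda_{q_j}$ show that its edges join points differing in one choice.

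Therefore, replacing $q_i$ by $p_i$ always moves the point of $Y$ by the same vector. It thus raises $\hat\lambda_{p_i}$ from $0$ to a constant $t_i>0$, and lowers $\hat\lambda_{q_i}$ from a constant $t_i'$ to $0$. Barycentric coordinates sum to $1$, so $t_i=t_i'$ and $\sum t_i=1$. Finally, $B\cap\mathbb Z^n=Y$ by Lemma 2.1. □

### 3.4 Three constraints

**Theorem 3.3.** *Let $n=3$. Then $\delta(B)>0$ if and only if one of the conditions i)–iv) of Theorem 1.4 holds.*

For the proof of necessity, fix $0\ne h\in H(B)$. The *patch* of an affine function $\alpha$ is the set of sides on which $h=\alpha$. We use two facts.

- A patch has at most four sides. Indeed, if it is nonempty, then $\alpha\neq0$ by Theorem 3.1, so its points $y^F$ are coplanar.
- The three sides at a vertex of degree $3$ lie in a patch, and so do the four sides at two adjacent vertices of degree $3$. This follows from Lemma 2.2.

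Call a set of sides *exposed* if its points $y^F$ form the vertex set of a face of $\operatorname{conv}Y$. Lemma 2.3 iii) says:

$$\text{Eight sides cannot be partitioned into exposed sets of sizes }3,3,2. \tag{6}$$

#### 3.4.1 Eight sides and six vertices

Here all sides are triangles, and $h$ is not affine. Viewed as functions on the six vertices, $h$ and the affine functions span a space of dimension $5$. Let $\rho\ne0$ be orthogonal to this space. Since $h$ vanishes on $Y$, a function $\sum c_p\lambda_p$ with $\sum c_p\rho_p=0$ agrees on $Y$ with a unique affine function. We identify the two.

In particular, if $\rho_a>0>\rho_b$, then

$$\phi_{ab}=\lambda_a/\rho_a-\lambda_b/\rho_b$$

is affine and nonnegative on $Y$. It exposes the set of sides that contain neither $a$ nor $b$.

The vector $\rho$ is an affine dependence, so the convex hulls of its positive and negative supports meet. Hence neither support is contained in a side.

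**Lemma 3.4.** *If $B$ is combinatorially an octahedron, then condition iv) holds.*

*Proof.* The positive support of $\rho$ contains a diagonal $aa'$, and the negative support contains a diagonal $bb'$. Let $cc'$ be the third diagonal, and let

$$Q=\{x:\phi_{ab}(x),\ \phi_{ab'}(x),\ \phi_{a'b}(x),\ \phi_{a'b'}(x)\ge0\}.$$

Exactly one of the four functions vanishes at each point of $Y$. So $Q$ has four sides, each with two points of $Y$ in its interior. By Lemma 2.1 and Theorem 1.1, $Q$ is maximal lattice-free.

Since $\phi_{ab}+\phi_{a'b'}=\phi_{ab'}+\phi_{a'b}$, the polyhedron $Q$ is not a tetrahedron. It is therefore a cylinder over a quadrilateral, in the direction of a primitive integral vector $z$. By Lemma 2.1 ii) in dimension $2$, each edge of that quadrilateral has exactly one lattice point. So the two points of $Y$ on a side of $Q$ differ by a multiple of $z$. As there is no integral point between them, they differ by $\pm z$.

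Consider the pair $y^{abc},y^{abc'}$. The functions $\phi_{ab'}$ and $\phi_{a'b}$ are constant in the direction $z$, so $\lambda_a$ and $\lambda_b$ each take the same value at the two points. Hence $\lambda_c(y^{abc})=\lambda_{c'}(y^{abc'})=t$, say, and $t(c-c')=\pm z$. The other three pairs give the same value $t=\|z\|/\|c-c'\|$. Since $B\cap\mathbb Z^3=Y$, condition iv) holds. □

**Lemma 3.5.** *If $B$ has eight sides and six vertices, and $H(B)\neq\{0\}$, then $B$ is combinatorially an octahedron.*

*Proof.* The only other simplicial $3$-polytope with six vertices has sides

$$pab,\ pac,\ pbc,\qquad qab,\ qad,\ qbd,\qquad acd,\ bcd.$$

Its minimal vertex sets not contained in a side are $pq,pd,qc,abc,abd$.

Write $h=\alpha+c_1\lambda_p+c_2\lambda_q$ with $\alpha$ affine. No patch has five sides, so $c_1,c_2\ne0$. We have $c_1\rho_p+c_2\rho_q=0$, and $a,b,c,d$ are affinely independent. Hence $\rho_p,\rho_q\ne0$. Take $\rho_p>0$.

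Suppose $\rho_q<0$. The positive and negative supports then contain, respectively, $pd$ and $qc$, or $pd$ and $abc$, or $abd$ and $qc$. In each case $\rho_c<0<\rho_d$. The sets exposed by $\phi_{pc},\phi_{dq},\phi_{pq}$ contradict (6).

So $\rho_q>0$, and by symmetry we may assume $\rho_a,\rho_b,\rho_c<0$. Let $T$ and $T'$ be the points of $Y$ on the sides at $q$ and at $p$, and let $M=\{y^{acd},y^{bcd}\}$. The function $\tau=\phi_{pc}$ exposes $T$. Use the coordinates of Lemma 2.3, and scale $\rho$ so that $\tau=x_2$. We have the following facts on $Y$.

- The function $\beta=\phi_{qc}$ is zero at $y^{pab}$ and positive elsewhere.
- The function $\tau-\beta=\lambda_p/\rho_p-\lambda_q/\rho_q$ is negative on $T$, zero on $M$ and positive on $T'$.
- The affine function $\theta=\rho_q\lambda_d-\rho_d\lambda_q$ is zero on $T'$ and positive on $M$.
- The functions $\phi_{qa}$ and $\phi_{qb}$ expose two disjoint edges, each joining $M$ to $T'\setminus\{y^{pab}\}$.

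Suppose $y^{pab}\in\{u,v\}$. Then $\beta[u]$ and $\beta[v]$ are nonzero with opposite signs. By (4), on the lower parallelogram,

$$\beta\le|\beta[u]|+|\beta[v]|\le|\beta_1|.$$

Also $|\beta_1|<1$, because $0<\beta\le\tau=1$ at $z_{01}$ and $z_{11}$. So $\beta<\tau$ at $u,v,w$, which forces $M=\{z_{01},z_{11}\}$. But then $\beta_1=0$, contradicting the displayed inequality.

Thus the two edges cover $u$ and $v$. By Lemma 2.3 i) they are $uw$ and $vz_{01}$, and so $y^{pab}=z_{11}$. Since $w=u+v-o$, the function $\tau-\beta$ is positive at $w$. Hence $w\in T'$ and $u\in M$.

As $\beta$ has its unique minimum at $z_{11}$, the first two coefficients of $\tau-\beta$ are positive. Lemma 2.3 ii) then gives $v\notin M$. Therefore $M=\{u,z_{01}\}$ and $T'=\{v,w,z_{11}\}$.

It follows that $\theta[u]=\theta(w)-\theta(v)=0$ and $\theta[v]=\theta(w)-\theta(u)<0$. By (4), $\theta_1>0$. So $\theta(z_{01})=-\theta_1<0$, although $z_{01}\in M$. This is a contradiction. □

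#### 3.4.2 Eight sides and more than six vertices

**Lemma 3.6.** *If $B$ has eight sides and $\nu\ge7$ vertices, then some patch has four sides.*

*Proof.* Suppose all patches have at most three sides. Then the vertices of degree $3$ are pairwise nonadjacent. Let $t$ be their number. There are $\nu+6$ edges, so $3t\le\nu+6$ and $4\nu-t\le2(\nu+6)$. Hence $\nu\le8$.

We use the following test. Let $K$ consist of two adjacent sides, or of the three sides at a vertex of degree $3$. Let $S$ be the set of vertices on no side of $K$, and suppose that every other side meets $S$. Link two vertices of $S$ if they form an edge of a quadrilateral side whose other two vertices are outside $S$.

*If the links connect $S$, then $K$ is exposed.* To see this, let $h=\alpha$ on $K$. At two linked vertices $h-\alpha$ has the same sign, because it vanishes on the opposite edge. Since $h$ is not affine, $h-\alpha$ has a constant nonzero sign on $S$. As $h=0$ on $Y$, one of $\pm\alpha$ exposes $K$.

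*Case 1: $\nu=8$.* Then $t=4$, and the other four vertices $a,b,c,d$ have degree $4$. Suppose two vertices of degree $3$ have the same neighbors $a,b,c$. Planarity forbids a third, so the remaining two are adjacent to $d$. They lie with $d$ in one region of this $K_{2,3}$, and two of $a,b,c$ then disconnect the graph. This contradicts $3$-connectivity.

We can therefore name the vertices of degree $3$ as $a',b',c',d'$, with $x'$ not adjacent to $x$. The graph is that of a cube with two added disjoint edges, say $ab$ and $cd$. The sides are

$$abc',\ abd',\ cda',\ cdb',\ ad'cb',\ ac'db',\ bd'ca',\ bc'da'.$$

The test applies to the sides at $d'$, to the sides at $c'$, and to $\{cda',cdb'\}$, with $S=\{c',d\}$, $\{d',c\}$ and $\{a,b,c',d'\}$. This contradicts (6).

In the remaining cases $\nu=7$ and there are $13$ edges. All sides are triangles except for one pentagon or two quadrilaterals. If $h$ agrees with an affine function at all vertices other than $p$, then $p$ has degree at least $5$, because the sides missing $p$ lie in a patch.

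*Case 2: one pentagon.* The last remark applies to both vertices off the pentagon. This gives at least $5+5+5-1=14$ edges, a contradiction.

*Case 3: two quadrilaterals $qabc$ and $qcde$ with a common edge.* By Lemma 2.2, the remark applies to the seventh vertex $p$. If $p$ had degree $6$, then $a$ and $b$ would be adjacent vertices of degree $3$. So $p$ has degree $5$. The vertex not adjacent to $p$ lies on all three sides missing $p$, so we may take it to be $q$. The triangles are then

$$qea,\ pab,\ pbc,\ pcd,\ pde,\ pea.$$

The test applies to the sides at $b$, to the sides at $d$, and to $\{qea,pea\}$, with $S=\{d,e\}$, $\{a,b\}$ and $\{b,c,d\}$. This contradicts (6).

*Case 4: two quadrilaterals $qabc$ and $qa'b'c'$ with only the vertex $q$ in common.* A diagonal of a side is not an edge, so $q$ has degree $4$. We may take its other sides to be $qaa'$ and $qcc'$. The remaining four sides triangulate the hexagon $abcc'b'a'$ without using $ac$ or $a'c'$.

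If $a'c$ were an edge, then $a$ and $b$ would both have degree $3$. The edge $ac'$ is excluded in the same way. So $bb'$ is an edge, and by symmetry we may assume that $a'b$ is one. The last edge is $b'c$ or $bc'$.

If it is $b'c$, the test applies to the sides at $a$, to the sides at $c'$, and to $\{a'bb',bb'c\}$, with $S=\{b',c'\}$, $\{a,b\}$ and $\{a,q,c'\}$. This contradicts (6).

So the sides are

$$qabc,\qquad qaa',\ aa'b,\qquad qcc',\ cc'b,\qquad qa'b'c',\ a'bb',\ c'bb'.$$

Let $T,T',M$ be the points of $Y$ on the sides at $a,c,b'$, respectively. We have three facts.

- $T$ and $T'$ are triangular faces with the single common vertex $y^*=y^{qabc}$. This is the test with $S=\{b',c'\}$ and $S=\{a',b'\}$.
- Each point of $(T\cup T')\setminus\{y^*\}$ has a neighbor in $M$. Apply the test to $\{qaa',qa'b'c'\}$ and $\{aa'b,a'bb'\}$, with $S=\{b,c\}$ and $\{c,q,c'\}$. Then use the symmetry $a\leftrightarrow c$, $a'\leftrightarrow c'$.
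- Some affine $\alpha$ vanishes on $M$ and has opposite nonzero signs on $T\setminus\{y^*\}$ and $T'\setminus\{y^*\}$. Take $\alpha=h$ on the sides at $b'$. Then $h-\alpha$ vanishes at all vertices except $a$ and $c$, and these are separated by the diagonal $qb$ of $qabc$.

Use the coordinates of Lemma 2.3 for $T$. By part i) of that lemma, $T'$ is $\{o,v,z_{01}\}$, $\{z_{10},u,w\}$ or $\{z_{10},z_{11},w\}$. In the first case $z_{00}$ has no neighbor in $M$, and in the second case $u$ has none. In the third case $M=\{z_{01},u,v\}$, and the values $\alpha(z_{00})=-\alpha_2$ and $\alpha(z_{11})=\alpha_1$ have opposite signs. This contradicts Lemma 2.3 ii). □

#### 3.4.3 Proof of Theorem 3.3

*Necessity.* By Euler's formula, a $3$-polytope with at most eight sides has a vertex of degree $3$ unless it is an octahedron. Lemma 3.4 settles octahedra, so assume that $B$ is not one.

Let $K$ be a largest patch, with affine function $\alpha$, and let $K'$ be the set of the other sides. Then $|K|\ge3$. If $m=8$, then $B$ has at least six vertices, and $|K|=4$ by Lemmas 3.5 and 3.6. In all cases, $|K'|\le4$.

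Let $W$ be the set of vertices where $h\ne\alpha$. Then $K'$ is the set of sides that meet $W$. If $W$ is empty, then $m\le4$ and i) holds.

Suppose $W$ contains a vertex $p$ of degree $4$. Two vertices share at most two sides, so $W=\{p\}$. A side at $p$ with three other vertices would belong to $K$, so all sides at $p$ are triangles. Thus $h=\alpha+c\lambda_p$ with $c\ne0$, and $m=|K|+4\ge7$. Hence iii) holds.

Otherwise all vertices of $W$ have degree $3$. Any two of them share two sides, since $|K'|\le4$, and so they are adjacent. Hence $K'$ consists of the sides at one such vertex or at two adjacent ones. So $h=\alpha'$ on $K'$ for some affine $\alpha'\ne\alpha$.

Every point common to a side in $K$ and a side in $K'$ lies in the plane $E=\{\alpha=\alpha'\}$. So each component of $\partial B\setminus E$ meets the sides of only one class. Both classes have at least three sides, so $\partial B\setminus E$ is disconnected. Therefore $E$ meets the interior of $B$, and the two classes are the parts of $\partial B$ in the two closed half-spaces. Condition ii) holds with the planes $\{\alpha=0\}$ and $\{\alpha'=0\}$.

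*Sufficiency.* We exhibit a nonzero element of $H(B)$ in each case.

In case i), take an equation of the plane.

In case ii), the planes $E^\pm$ differ from $E$ because they contain points of $Y$. We can therefore choose equations $\alpha^\pm$ of $E^\pm$ that agree on $E$. Take $h=\alpha^\pm$ in the corresponding half-space.

In case iii), subtract the given affine function from $\lambda_p$. The result is nonzero, because $\lambda_p$ vanishes on at least two sides and so is not affine.

In case iv), subtract the constant from $\lambda_c+\lambda_{c'}$. □

We finish with an example for each case. The tetrahedron

$$|x_1+x_2-1|\le1+2x_3,\qquad |x_1-x_2|\le1-2x_3$$

has the four integral points $\{0,1\}^2\times\{0\}$, one in the interior of each side. It is of type i).

For the others, let $f=(\frac12,\frac12,\frac12)$ and $\omega(s,t)=\max\{-2s,\,s+|t|\}$. Consider

$$\tfrac12\omega(r_1,r_2)+|r_3|,\qquad \tfrac12\omega(r_1,r_3)+\tfrac12\omega(r_2,r_3),\qquad \tfrac23\big(|r_1|+|r_2|+|r_3|\big).$$

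These are gauges of lattice-free polytopes with six, seven and eight sides, and each side has a point of $\{0,1\}^3$ in its interior. The first is of type ii), with three horizontal planes. The second is of type iii), with $p=f+(2,0,0)$ and $\lambda_p=x_1/3$ at the integral points. The third is of type iv).

## 4 Facets of $R_f$

A nonnegative sublinear function $\phi$ on $\mathbb Q^n$ extends to a sublinear function on $\mathbb R^n$ by

$$\phi(x)=\inf\Big\{\sum\phi(r)s_r:\ x=\sum rs_r,\ s\ge0\text{ with finite support}\Big\}.$$

The values at rational points are unchanged, because for a fixed support the minimum is attained at a rational vertex. In particular, $\phi$ is valid if and only if $\phi(y-f)\ge1$ for all $y\in\mathbb Z^n$. We use this extension from now on. For a minimal function $\psi$ it is finite exactly on the cone $C$ of Section 1.2.

We need the following standard facts [14, Sections 7, 10 and 18].

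- A convex function is continuous on the relative interior of its domain and agrees there with its closure. Elsewhere the closure is obtained by taking limits along segments from the relative interior.
- The relative interiors $\operatorname{ri}G$ of the faces partition $C$, and each relatively open convex subset of $C$ lies in one of them.
- Every face satisfies $C\cap\operatorname{cl}G=G$.

Each face of $C$ is generated by rational vectors, so rational points are dense in it.

### 4.1 Layers

Let $\psi$ be minimal. For a face $G$ of $C$, let $\gamma_G$ be the closure of the restriction of $\psi$ to $G$.

**Lemma 4.1.** *i) $C$ has finitely many faces. Each layer $B_G$ is a polyhedron with gauge $\gamma_G$, and its roof is $\{x:\gamma_G(x-f)=1\}$.*

*ii) There is $\eta>0$ such that no integral $y$ satisfies $1<\psi(y-f)<1+\eta$.*

*Proof.* We claim that there are finitely many rational subspaces $V_j$ and sets $B_j\ni f$ such that

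$$\psi(r)=\max\{\gamma_{B_j}(r): r\in V_j\}\qquad(r\in\mathbb Q^n). \tag{7}$$

Here $f+V_j$ contains integral points, and $B_j$ is full-dimensional and maximal lattice-free in $f+V_j$.

We argue by induction on the dimension. Put $B=B_\psi$, so that $\gamma_B\le\psi$. For each side $F$ of $B$ containing $f$, let $V_F$ be spanned by the rational vectors parallel to $F$. There are no such sides in dimension $1$. The space $f+V_F$ contains $y^F$. Choose a function $\psi_F\le\psi|_{V_F}$ that is minimal for the program in that space.

Let $\psi'(r)$ be the maximum of $\gamma_B(r)$ and the values $\psi_F(r)$ with $r\in V_F$. If two rational vectors have finite gauge and their sum is in $V_F$, then both are in $V_F$. Hence $\psi'$ is sublinear. An integral point $y$ with $\gamma_B(y-f)<1$ lies on a side $F\ni f$, and then $\psi_F(y-f)\ge1$. Hence $\psi'$ is valid. Minimality gives $\psi=\psi'$, and induction applied to the $\psi_F$ proves (7).

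ii) By Theorem 1.1, each $B_j$ is a polytope plus a rational subspace. So $\gamma_{B_j}(y-f)$ takes only finitely many values below $2$ at integral points $y$. By (7), the same holds for $\psi$.

i) Choose finitely many linear hyperplanes so that, on each relatively open cone $\sigma$ of their arrangement, the right-hand side of (7) is linear or identically $+\infty$. If $\sigma$ contains a rational point where $\psi$ is finite, put $\sigma'=\operatorname{conv}(\sigma\cap\mathbb Q^n)$. This is the intersection of $\sigma$ with a subspace. It is relatively open and contained in $C$, so it lies in some $\operatorname{ri}G$.

By density of the rational points, there are finitely many faces $G$, and $\operatorname{cl}G$ is the union of the polyhedral cones $\operatorname{cl}\sigma'$ with $\sigma'\subseteq\operatorname{ri}G$. By continuity and limits along segments, $\gamma_G$ is linear on each of these cones. So $\gamma_G$ is polyhedral.

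Finally, $\gamma_G\le\psi$ on $G$, and the rational points of $\operatorname{ri}G$ with $\psi<1$ are dense in $\{\gamma_G\le1\}$. Hence $\{\gamma_G\le1\}=B_G-f$, and the assertions follow. □

### 4.2 The general case

*Proof of Theorem 1.5.* By Lemma 4.1, $H(\psi)$ has finite dimension. By Lemma 2.4, it suffices to show that $P(\psi)$ and $H(\psi)$ are isomorphic.

*From $P(\psi)$ to $H(\psi)$.* Let $h\in P(\psi)$, scaled so that $\psi\pm h$ are valid. Both functions are sublinear by Lemma 2.4. Let $\gamma_G^\pm$ be the closures of their restrictions to $G$.

The identity $\gamma_G^++\gamma_G^-=2\gamma_G$ holds at the rational points of $\operatorname{ri}G$, hence on $\operatorname{cl}G$. Both summands are convex and nonnegative. So $\hat h_G=\gamma_G^+-\gamma_G$ is linear on every convex cone on which $\gamma_G$ is linear, and $|\hat h_G|\le\gamma_G$. Define $h_G(x)=\hat h_G(x-f)$ on the roof. Then (a) holds.

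If $G'\subseteq G$, then $\gamma_G^\pm\le\gamma_{G'}^\pm$ on $\operatorname{cl}G'$. Equivalently,

$$|\hat h_{G'}-\hat h_G|\le\gamma_{G'}-\gamma_G\quad\text{on }\operatorname{cl}G'.$$

This gives (c).

Let $y$ be as in (b). Then $y-f\in C\cap\operatorname{cl}G=G$, so $y-f\in\operatorname{ri}G'$ for a face $G'\subseteq G$, and $y$ lies on the roof of $B_{G'}$. Validity of $\psi\pm h$ gives $h_{G'}(y)=h(y-f)=0$. Now (b) follows from (c).

The resulting map is linear, because $\hat h_G$ is the continuous extension of $h$ from the rational points of $\operatorname{ri}G$. It is injective, because $h$ is homogeneous and vanishes where $\psi$ does.

*From $H(\psi)$ to $P(\psi)$.* Let $(h_G)\in H(\psi)$. For $r\in\operatorname{cl}G$, put

$$\hat h_G(r)=\gamma_G(r)\,h_G\big(f+r/\gamma_G(r)\big),$$

with $\hat h_G(r)=0$ if $\gamma_G(r)=0$. By (a), $|\hat h_G|\le M\gamma_G$ for some constant $M$.

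A bounded affine function on a side is constant along its recession directions. So $\hat h_G$ is linear on each maximal closed cone of linearity of $\gamma_G$, and is therefore continuous. For all sufficiently small $|\epsilon|$, the functions $\phi_G=\gamma_G+\epsilon\hat h_G$ have two properties.

1. *$\phi_G$ is nonnegative and sublinear.* It is enough to check convexity across the finitely many walls between the maximal cones of linearity. The slope of $\gamma_G$ increases strictly across each wall, and this persists for small $|\epsilon|$.

2. *If $G'\subseteq G$, then $\phi_G\le\phi_{G'}$ on $\operatorname{cl}G'$.* Divide $\operatorname{cl}G'$ into finitely many polyhedral cones on which $\gamma_G$ and $\gamma_{G'}$ are both linear, and check the inequality at their generators. If $\gamma_G<\gamma_{G'}$ at a generator, it holds for small $|\epsilon|$. If $\gamma_G=\gamma_{G'}$ there, then $\hat h_G=\hat h_{G'}$, by (c) when the common value is positive and by definition when it is zero.

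Define $h=\hat h_G$ on $\operatorname{ri}G$, and put $\phi=\psi+\epsilon h$. Let $r,r'\in C$ with $r+r'\in\operatorname{ri}G$. The faces having $r$ and $r'$ in their relative interiors are contained in $G$. So the two properties give

$$\phi(r+r')=\phi_G(r+r')\le\phi_G(r)+\phi_G(r')\le\phi(r)+\phi(r').$$

Thus $\phi$ is sublinear.

Let $y$ be integral. If $\psi(y-f)=1$, then $\phi(y-f)=1$ by (b). Otherwise Lemma 4.1 ii) gives $\phi(y-f)\ge(1-M|\epsilon|)(1+\eta)\ge1$ for small $|\epsilon|$. So $\phi$ is valid for both signs of $\epsilon$. Hence $h\in P(\psi)$, and its image is the given family. □

For $n=2$ this recovers the degenerate cases of [10]. The lower layers are points or segments. Each point of their roofs is either an integral point with $\psi=1$ or a point of the roof of $B_\psi$, so only the roof of $B_\psi$ matters. For a split, (a) and (b) force $h=0$. Otherwise the roof is a path of edges, each with an interior integral point, and these points leave one degree of freedom. So $\psi$ defines a facet exactly when the roof contains a further integral point with $\psi=1$. This never happens for a quadrilateral.

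For $n\ge3$ the lower layers matter. Let $f=(\frac12,\frac12,0)$, and let $\psi_0$ be a nondegenerate minimal function for $(\frac12,\frac12)$. Define $\psi(r)$ to be $r_3$, $\psi_0(r_1,r_2)$ or $+\infty$, according as $r_3$ is positive, zero or negative. Then $\psi$ is minimal, and $B_\psi$ is the same split for every $\psi_0$. By Theorem 1.5, $\psi$ defines a facet if and only if $\psi_0$ does.

### 4.3 The nondegenerate case

*Proof of Theorem 1.3.* Here $C=\mathbb R^n$. The only layer is $B$, and its roof is $\partial B$. A bounded function that is affine on each side is constant along the lineality space $L$. Hence $H(\psi)\cong H(B/L)$, which has dimension $\delta(B)$ by Theorem 3.1. Theorem 1.5 now gives i) and the bound in ii). If $B$ is unbounded, then $\delta(B)\le n-2$, so iii) follows from Theorem 3.2.

It remains to show that $n$ facets may be needed. By adding a fractional coordinate of $f$ to each integral one and translating, we may assume that $0<f_i<1$ for all $i$. Put

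$$\sigma_i(r)=\max\Big\{\frac{r_i}{1-f_i},\,-\frac{r_i}{f_i}\Big\},\qquad \psi=\frac1n\sum_{i=1}^n\sigma_i.$$

The $\sigma_i$ are gauges of splits. The function $\psi$ is the gauge of a lattice-free cross-polytope with a point of $\{0,1\}^n$ in the interior of each side, so it is minimal.

The space $P(\psi)$ has dimension at most $n-1$ and contains all $\sigma_i-\sigma_j$, so these differences span it. Any valid function that occurs with positive weight in a convex combination equal to $\psi$ therefore has the form $\sum c_i\sigma_i$ with $\sum c_i=1$. Nonnegativity gives $c_i\ge0$. Such a function defines a facet only if it is one of the $\sigma_i$. These are linearly independent, so all $n$ are needed. □

*Proof of Theorem 1.4.* If $B$ is unbounded, then $B/L$ is a segment, a triangle or a quadrilateral by Theorem 1.1. Segments have deficiency $0$, and so do triangles by Theorem 3.2. The assertion follows from Theorem 1.3 i). If $B$ is bounded, combine Theorem 1.3 i) with Theorem 3.3 and the examples in Section 3.4.3. □

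## References

[1] K. Andersen, Q. Louveaux, R. Weismantel and L. A. Wolsey, Inequalities from two rows of a simplex tableau, *Proceedings of IPCO XII*, LNCS 4513 (2007) 1–15.

[2] E. Balas, Intersection cuts – a new type of cutting planes for integer programming, *Operations Research* 19 (1971) 19–39.

[3] A. Basu, M. Conforti, G. Cornuéjols and G. Zambelli, Maximal lattice-free convex sets in linear subspaces, *Mathematics of Operations Research* 35 (2010) 704–720.

[4] A. Basu, M. Conforti and M. Di Summa, A geometric approach to cut-generating functions, *Mathematical Programming* 151 (2015); arXiv:1701.06692.

[5] A. Basu, R. Hildebrand and M. Köppe, Algorithmic and complexity results for cutting planes derived from maximal lattice-free convex sets, arXiv:1107.5068 (2011).

[6] A. Basu, R. Hildebrand and M. Molinaro, Minimal cut-generating functions are nearly extreme, *Mathematical Programming* 172 (2018); arXiv:1701.06698.

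[7] D. E. Bell, A theorem concerning the integer lattice, *Studies in Applied Mathematics* 56 (1977) 187–188.

[8] G. Blind and R. Blind, Convex polytopes without triangular faces, *Israel Journal of Mathematics* 71 (1990) 129–134.

[9] V. Borozan and G. Cornuéjols, Minimal valid inequalities for integer constraints, *Mathematics of Operations Research* 34 (2009) 538–546.

[10] G. Cornuéjols and F. Margot, On the facets of mixed integer programs with two integer variables and two constraints, *Mathematical Programming* 120 (2009) 429–456.

[11] S. S. Dey and L. A. Wolsey, Constrained infinite group relaxations of MIPs, *SIAM Journal on Optimization* 20 (2010) 2890–2912.

[12] R. E. Gomory and E. L. Johnson, Some continuous functions related to corner polyhedra, Part I, *Mathematical Programming* 3 (1972) 23–85.

[13] L. Lovász, Geometry of numbers and integer programming, in *Mathematical Programming: Recent Developments and Applications*, Kluwer (1989) 177–210.

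[14] R. T. Rockafellar, *Convex Analysis*, Princeton University Press (1970).

[15] H. E. Scarf, An observation on the structure of production sets with indivisibilities, *Proceedings of the National Academy of Sciences USA* 74 (1977) 3637–3641.

[16] H. E. Scarf, Integral polyhedra in three space, *Mathematics of Operations Research* 10 (1985) 403–438.

[17] G. C. Shephard, Decomposable convex polyhedra, *Mathematika* 10 (1963) 89–95.

[18] G. Zambelli, On degenerate multi-row Gomory cuts, *Operations Research Letters* 37 (2009) 21–22.
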